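\documentclass[11pt]{article}
\usepackage[utf8]{inputenc}
\usepackage[T1]{fontenc}
\usepackage{times}
\usepackage[margin=1.1in]{geometry}
\usepackage{amsmath,amssymb,amsthm}

\theoremstyle{definition}
\newtheorem{definition}{Definition}[section]
\newtheorem{thm}{Theorem}[section]
\newtheorem{prop}{Proposition}[section]
\newtheorem{ex}{Example}

\newcommand{\cC}{\mathcal{C}}
\newcommand{\cP}{\mathcal{P}}
\newcommand{\cG}{\mathcal{G}}

\title{Single-Peaked Preferences on a Tree or a Path:\\ A Short Proof of LP Integrality}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
This paper revisits the linear program that Escoffier, Spanjaard and Tydrichov\'a use to search for a sparsest graph on which given complete strict rankings are single-peaked. They showed that, when the rankings are single-peaked on a tree, every extremal optimal solution is integral. We prove this theorem by one double count, which shows that two positive variables of such an optimum that share a constraint have identical columns. The proof uses no induction, no recognition algorithm and no other integrality theorem. It only assumes that the optimal value is $m-1$, where $m$ is the number of candidates. An additional count of equations handles integer bounds on the degrees under the same assumption, and so gives their theorem for paths. We also shorten the correctness proof of their reduction of pseudotree recognition to cycle recognition.
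\end{abstract}

\section{INTRODUCTION}

A ranking of candidates is \emph{single-peaked} on a graph if, for every $t$, its $t$ best candidates induce a connected subgraph. Taking a path as the graph gives the classical notion of Black~\cite{black}. Trees were considered by Demange~\cite{demange}, and cycles by Peters and Lackner~\cite{circle}. The graph is usually not known in advance, and has to be found from the rankings.

Escoffier, Spanjaard and Tydrichov\'a~\cite{est} treat this task as an optimization problem. They write an integer program for a suitable graph with the fewest edges, and show that the problem is NP-hard. Their central positive result concerns the continuous relaxation, called LP-SP: if the rankings are single-peaked on a tree, then all its extremal optimal solutions are integral. Trees can therefore be recognized with a linear programming solver.

Their proof\footnote{We describe the proofs in the arXiv version of~\cite{est}, the only version whose text we had access to. Our Theorems~\ref{th:tree}, \ref{th:path} and~\ref{th:pt} have the same numbers as their counterparts there.} first observes that the constraints are tight at an optimum. It then runs Trick's leaf elimination algorithm~\cite{trick}, and locates the support of an optimal solution by induction over a sequence of restricted programs. Finally, it puts the optimal solutions in bijection with the maximum flows of an auxiliary network, and applies the integrality theorem for flows. We know of no other published proof. Our aim is to show that the theorem follows directly from the first observation.

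\medskip

\noindent\textbf{Our contribution.} Suppose that LP-SP has optimal value $m-1$, where $m$ is the number of candidates. This holds whenever a suitable tree exists. By adding up one set of variables in two ways, we show that two positive variables of an optimal solution that occur together in one covering constraint occur in exactly the same covering constraints. A fractional optimum has two such variables. Weight can be moved between them in either direction, so it is not extremal. This is the whole proof of Theorem~\ref{th:tree}.

We then treat the other two positive results of~\cite{est}. For paths, where~\cite{est} indicates that the flow argument can be adapted, we give a complete proof that allows any integer degree bounds, provided the optimal value is still $m-1$. For pseudotrees, we keep their procedure, including its call to a cycle recognition algorithm, and justify it with one construction in place of three cases. We do not revisit the hardness results.

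\medskip

\noindent\textbf{Related work.} Besides~\cite{est}, from which we take the programs, the tightness observation and the pseudotree procedure, the following works are close to our subject or to our arguments:\\[0.5ex]
$\bullet$~~Peters, Yu, Chan and Elkind~\cite{pyce} build on Trick's algorithm to encode all suitable trees in one digraph, in which candidates choose their attachments independently. Property~B below is a fractional counterpart of this independence, obtained without eliminating leaves.\\[0.5ex]
$\bullet$~~Korach and Stern~\cite{ks} give a matroid description of the spanning trees in which prescribed vertex sets are connected. Huang, Janardhanan and Reyzin~\cite{hjr} study approximation and online algorithms for minimizing the number of edges when these sets are the initial segments of given orders.\\[0.5ex]
$\bullet$~~Comparing the weight inside a vertex set $S$ with $|S|-1$, as we do, is familiar from Edmonds' description of the spanning tree polytope~\cite{edmonds}. The solutions of LP-SP of value $m-1$ form a face of that polytope, so Theorem~\ref{th:tree} could also be derived from Edmonds' more general theorem. We do not use it.\\[0.5ex]
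$\bullet$~~Perturbing a fractional point in two opposite directions is a standard way to prove integrality. The count of equations in our proof of Theorem~\ref{th:path} is the usual one for bipartite matchings; see Lau, Ravi and Singh~\cite{lrs}.

\medskip

\noindent\textbf{Organization of the paper.} Section~\ref{sec:def} fixes the notation and states the linear program. Section~\ref{sec:lp} proves the integrality theorems for trees and paths. Section~\ref{sec:pt}, which is independent of Section~\ref{sec:lp}, deals with pseudotrees.

\section{DEFINITIONS AND LP FORMULATION}\label{sec:def}

\subsection{Problem Definition}

There are $m\geq 2$ candidates, forming a set $\cC$, and $n\geq 1$ voters $v_1,\dots,v_n$. Voter $v_i$ has a strict total order $\succ_i$ on $\cC$, where $a\succ_i b$ means that $a$ is ranked above $b$. These orders form the \emph{profile} $\cP$. A \emph{prefix} is the set of the $t$ best candidates of some voter, for some $t\geq 1$.

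\begin{definition}\textbf{Compatibility.}
A graph $\cG$ with vertex set $\cC$ and a profile $\cP$ are \emph{compatible} if every prefix induces a connected subgraph of $\cG$. One also says that $\cP$ is \emph{single-peaked on} $\cG$.
\end{definition}

Equivalently, in every ranking, each candidate except the first has a neighbour ranked above it. Since $\cC$ is a prefix, compatible graphs are connected.

\subsection{LP Formulation}

For $S\subseteq\cC$, let $E(S)$ be the set of two-element subsets of $S$, which we call \emph{pairs}. There is one variable $x_e$ for each $e\in E(\cC)$. The \emph{weight} of a set $D$ of pairs is $x(D)=\sum_{e\in D}x_e$. Put
\[
D_i(k)=\bigl\{\{a,k\} : a\succ_i k\bigr\}.
\]
This set is empty exactly when $v_i$ ranks $k$ first. We call the $m-1$ nonempty sets $D_i(k)$ the \emph{blocks} of $v_i$. They partition $E(\cC)$, because each pair lies in the block of its lower-ranked member. In this notation, the program LP-SP of~\cite{est} reads
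\begin{align*}
\min\ & x(E(\cC))\\
\text{s.t.}\ & \begin{cases}
x(D)\geq 1 & \text{for every block $D$ of every voter,}\\
0\leq x_e\leq 1 & \text{for every } e\in E(\cC).
\end{cases}
\end{align*}
Its integral solutions are the incidence vectors of the compatible graphs. A feasible solution is \emph{extremal} if it is not the midpoint of two distinct feasible solutions.

\begin{ex}\label{ex:blocks}
Write $ab$ for $\{a,b\}$, and take two voters with the following rankings and blocks:
\[
\begin{array}{lllll}
v_1: & (1,2,3,4)\qquad & \{12\}, & \{13,23\}, & \{14,24,34\};\\
v_2: & (3,2,4,1)\qquad & \{23\}, & \{24,34\}, & \{12,13,14\}.
\end{array}
\]
The optimal solutions are given by $x_{12}=x_{23}=1$, $x_{13}=x_{14}=0$ and $x_{24}+x_{34}=1$. They form a segment, whose ends are the star with centre $2$ and the path $(1,2,3,4)$. The pairs $24$ and $34$, which can both be positive, lie in the same blocks. The pairs $14$ and $24$ share a block of $v_1$ and no block of $v_2$, but one of them has weight zero.\hfill$\triangle$
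\end{ex}

\section{INTEGRALITY FOR TREES AND PATHS}\label{sec:lp}

We now show that the pattern of Example~\ref{ex:blocks} appears in every solution of value $m-1$, and that it accounts for integrality.

\paragraph{Using LP to recognize a tree}
The following statement contains Theorem~3.1 of~\cite{est}.

\begin{thm}\label{th:tree}
If $\cP$ is compatible with a tree or, more generally, if LP-SP has a feasible solution of value $m-1$, then every extremal optimal solution of LP-SP is integral.
\end{thm}

\begin{proof}
A compatible tree gives a feasible solution of value $m-1$. No feasible solution has a smaller value, since the $m-1$ blocks of any one voter partition $E(\cC)$ and each weighs at least~$1$. So an optimal solution $x$ has value $m-1$, and the same partition gives the tightness observation of~\cite{est}:

\medskip
\noindent\textbf{Property A.} In a feasible solution of value $m-1$, every block has weight exactly $1$.

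\medskip
The key step is the following consequence.

\medskip
\noindent\textbf{Property B.} In a feasible solution of value $m-1$, two pairs of positive weight that share a block lie in exactly the same blocks.

\medskip
\noindent\emph{Proof of Property B.} Let $\{a,k\}$ and $\{b,k\}$ be distinct pairs of positive weight in $D_i(k)$. Let $v_j$ be any voter, and assume by symmetry that $a\succ_j b$. It suffices to show that $b\succ_j k$, for then both pairs lie in $D_j(k)$.

Let $S=\{c : c\succ_i k\}$, which contains $a$ and $b$ but not $k$. Let $s_i$ and $s_j$ be the favourite members of $S$ for $v_i$ and $v_j$. Sorting the pairs of $E(S)$ by their lower-ranked member gives
\[
\bigcup_{c\in S\setminus\{s_i\}} D_i(c)\;=\;E(S)\;\subseteq\;\bigcup_{c\in S\setminus\{s_j\}} D_j(c),
\]
with equality on the left because $S$ is a prefix of $v_i$. By Property~A, both unions have weight $|S|-1$. Hence every pair of positive weight in the right-hand union belongs to $E(S)$. That union includes $D_j(b)$, since $a\succ_j b$ implies $b\neq s_j$. The pair $\{b,k\}$ has positive weight and is not in $E(S)$, so it is not in $D_j(b)$. This means that $b\succ_j k$, and Property~B is proved.

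\medskip
Suppose now that $0<x_e<1$ for some pair $e$. A block containing $e$ has weight $1$, so it contains another pair $f$ with $x_f>0$, and $x_e+x_f\leq 1$. By Property~B, moving the amount $\min(x_e,x_f)$ from $e$ to $f$, or from $f$ to $e$, changes the weight of no block. It also keeps the total weight, and leaves all variables in $[0,1]$. We obtain two distinct optimal solutions with midpoint $x$, so $x$ is not extremal.
\end{proof}

The feasible region is a nonempty polytope, so an extremal optimal solution exists. As a connected graph with $m-1$ edges is a tree, it follows that $\cP$ is compatible with a tree if and only if the optimal value of LP-SP is $m-1$.

\paragraph{Using LP to recognize a path}
Given an integer $d_k$ for each candidate $k$, let LP-SP$[d]$ be LP-SP with the additional \emph{degree constraints}
\[
\sum_{l\neq k}x_{\{k,l\}}\leq d_k\qquad (k\in\cC).
\]
When every $d_k$ equals $2$, this is the program LP-SP2 of~\cite{est}.

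\begin{thm}\label{th:path}
If LP-SP$[d]$ has a feasible solution of value $m-1$, then all its extremal optimal solutions are integral. In particular, this holds for LP-SP2 when $\cP$ is compatible with a path.
\end{thm}

\begin{proof}
An optimal solution $x$ is feasible for LP-SP and has value $m-1$, so Properties~A and~B apply. Suppose that $F=\{e : 0<x_e<1\}$ is nonempty. The pairs containing a candidate $k$ split into $D_1(k)$ and $U(k)=\{\{k,l\} : k\succ_1 l\}$. Consider two families, each made of pairwise disjoint sets:
\begin{itemize}
\item $\mathcal{D}$ consists of the sets $D_1(k)$ that meet $F$;
\item $\mathcal{U}$ consists of the sets $U(k)$ that meet $F$ and for which the degree constraint of $k$ is tight.
\end{itemize}
Each of these sets has integer weight, namely $1$ or $d_k-x(D_1(k))$, and thus contains at least two pairs of $F$. Therefore $|\mathcal{D}|\leq |F|/2$ and $|\mathcal{U}|\leq |F|/2$.

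Consider the equations $y(Q)=0$, one for each member $Q$ of $\mathcal{D}$ and one for each member $Q$ of $\mathcal{U}$, in a vector $y$ that vanishes outside $F$. There are $|F|$ unknowns and at most $|F|$ equations. If there are exactly $|F|$ equations, then each family covers $F$, so the equations of either family add up to $y(F)=0$ and the system is linearly dependent. In all cases there is a solution $y\neq 0$.

By Property~B, a block that meets $F$ has the same intersection with $F$ as some member of $\mathcal{D}$. So $y$ sums to zero on every block, and hence on $E(\cC)$. If the degree constraint of $k$ is tight, then $y$ sums to zero on both $D_1(k)$ and $U(k)$. For small $\varepsilon>0$, the vectors $x\pm\varepsilon y$ are therefore feasible and optimal, and $x$ is not extremal.
\end{proof}

\section{RECOGNITION OF PSEUDOTREES}\label{sec:pt}

A \emph{pseudotree} is a connected graph with at most one cycle, that is, with no more edges than vertices. The procedure of~\cite{est} removes possible leaves one by one and then looks for a cycle. We give a shorter proof of its correctness.

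Let $A(k)$ be the set of candidates $l\neq k$ that belong to every prefix of size at least two containing $k$. This is Trick's set, as used in~\cite{est}: $l\in A(k)$ if and only if every voter ranks $l$ above $k$, or ranks $k$ first and $l$ second. Let $\cP-k$ be the profile with $k$ deleted. Its prefixes are the nonempty sets $S\setminus\{k\}$, where $S$ is a prefix of $\cP$.

Suppose that $k$ is a leaf of a graph $\cG$, with neighbour $l$. A set $S\ni k$ of size at least two is connected in $\cG$ if and only if $l\in S$ and $S\setminus\{k\}$ is connected. For such a leaf, we thus have
\begin{equation}\label{eq:leaf}
\cG\text{ is compatible with }\cP\iff l\in A(k)\text{ and }\cG-k\text{ is compatible with }\cP-k.
\end{equation}
It remains to see that deleting $k$ is safe even when $k$ is not a leaf of the pseudotree at hand. The construction below merges the three edge exchanges that prove Proposition~4.1 of~\cite{est}.

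\begin{prop}\label{prop:delete}
If $\cP$ is compatible with a pseudotree and $A(k)\neq\emptyset$, then $\cP-k$ is compatible with a pseudotree.
\end{prop}

\begin{proof}
Let $\cG$ be a compatible pseudotree, let $l\in A(k)$, and let $K$ be the component of $\cG-k$ containing $l$. Then $k$ has one or two neighbours in $K$, since three would create more than one cycle. Form $\cG'$ from $\cG-k$ by joining these neighbours if there are two, and by joining $l$ to every neighbour of $k$ outside $K$. We have added fewer edges than we deleted, so $\cG'$ has $m-1$ vertices and at most $m-1$ edges.

Prefixes that avoid $k$ remain connected in $\cG'$. Let $S$ be a prefix of size at least two containing $k$, so that $l\in S$. As $S$ is connected in $\cG$, each vertex of $S\setminus\{k\}$ reaches a neighbour of $k$ by a path of $\cG$ inside $S\setminus\{k\}$. In particular $l$ reaches one, which lies in $K$. In $\cG'$, every other neighbour of $k$ is adjacent either to this one or to $l$. Hence $S\setminus\{k\}$ is connected in $\cG'$. So $\cG'$ is compatible with $\cP-k$. In particular it is connected, and is a pseudotree.
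\end{proof}

Peters and Lackner~\cite{circle} give a polynomial time algorithm that, given a profile on at least three candidates, finds a compatible cycle through all the candidates or reports that there is none. In recursive form, the procedure \textsc{Detect\_PseudoTree} of~\cite{est} is as follows:
\begin{enumerate}
\item If $m\geq 4$ and some $A(k)$ is nonempty, choose any such $k$ and any $l\in A(k)$, and recurse on $\cP-k$. If a graph is returned, add the vertex $k$ and the edge $\{k,l\}$ to it and return the result. If not, return NO.
\item Otherwise, return a compatible cycle if there is one, and NO if there is none.
\end{enumerate}

\begin{thm}\label{th:pt}
For $m\geq 3$, this procedure runs in polynomial time. It returns a pseudotree compatible with $\cP$ whenever there is one, and NO in all other cases.
\end{thm}

\begin{proof}
There are fewer than $m$ calls, each doing polynomial work. We prove correctness by induction on $m$. For $m=3$, the triangle is compatible with every profile. Let $m\geq 4$. In Step~1, a returned graph is correct by~\eqref{eq:leaf}, and the answer NO is correct by Proposition~\ref{prop:delete}. In Step~2, all sets $A(k)$ are empty, so by~\eqref{eq:leaf} a compatible pseudotree has no leaf. It is then a cycle, and the answer is again correct.
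\end{proof}

\section{CONCLUSION}

When LP-SP has value $m-1$, the blocks of all voters induce one and the same partition of the support of an optimal solution. The integrality theorem for trees follows by moving weight between two variables, and the one for paths by counting equations. The argument relies on every block being tight, so it does not apply to larger optimal values. In particular, it does not address the question, raised in~\cite{est}, of recognizing compatibility with a graph having $m-1+r$ edges for a fixed $r\geq 2$.

\end{document}
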